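# LILI Covering Algorithm: $d+1$ Clusterings Contain Every Limit Inferior Leaf Interval of a Causal Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit inferior leaf interval (LILI) of an instance collects the points that share its leaf in almost all trees of a causal forest. LILIs are used as clusters of mutual counterfactuals. However, they overlap, so a partition into small clusters generally cuts through some of them. In this paper, we ask how many partitions are needed before every LILI is whole in one of them. For a forest on $d$ features the answer is $d+1$. We construct $d+1$ partitions such that every LILI lies in a cluster, and every cluster lies in a LILI whose tolerance is larger by a factor depending only on $d$. The number of trees, their depth and the training data play no role. Under mild conditions on the forest, $d$ partitions do not suffice. For instances in a $k$-dimensional affine subspace, $k+1$ partitions are enough. As a consequence, we characterize the geometries that forests can express: up to a power and a bounded distortion, they are exactly the metrics of finite Nagata dimension.

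**Keywords:** Causal Forest, Limit Inferior Leaf Interval, Forest Proximity, Sparse Cover, Nagata Dimension

## 1 Introduction

Matching and stratification estimate treatment effects by comparing instances with similar covariates. A fitted forest offers a learned similarity, the number of trees in which two instances share a leaf, and this proximity has been used for matching (Zhao et al., 2016). Dong, Fan and Gao (2025) apply a strict version of it to causal forests (Wager and Athey, 2018). Their LILI of $x$ consists of the points that fewer than $f$ of the $K$ trees separate from $x$, with default tolerance $f=\sqrt K$. They argue that the LILIs of fixed instances become equal or disjoint in the limit of infinitely many samples and trees. For finite $K$ the LILIs overlap, and their algorithm forms clusters by removing one LILI at a time from the data. Two instances that the forest regards as counterfactuals may then land in different clusters.

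Earlier work relevant to this problem falls into three classes. The first studies proximity as a kernel and shows how to compute it (Davies and Ghahramani, 2014; Scornet, 2016; Aumon et al., 2026). The second compresses a forest while preserving its predictions (Vidal and Schiffer, 2020). The third, from metric geometry, seeks a few partitions such that every ball lies in a cluster of comparable diameter. For $n$ arbitrary points, $O(qn^{1/q})$ partitions suffice if clusters may be $O(q)$ times larger than the balls (Awerbuch and Peleg, 1990). Bounds free of $n$ are known for Euclidean space (Chan, 1998), doubling metrics and trees (Lang and Schlichenmaier, 2005), and minor-free graphs (Liu, 2023). The least possible number is the Nagata dimension plus one (see Chen et al., 2026).

These dimension bounds do not cover forests. One tree with many leaves already violates any doubling bound, and stumps on three features generate the three-dimensional grid. A forest is a distribution over partitions, but even very good random partitions do not bound the Nagata dimension (Aliaga and Medina, 2026). To our knowledge, no bound independent of both the sample size and the size of the forest was known.

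To obtain one, we summarize the forest by a single tree whose thresholds are medians of the forest's cuts. We then take $d+1$ copies of this tree and bend their parallel boundaries apart. The contributions are as follows:

- Every LILI of every forest is whole in one of $d+1$ partitions into comparably small clusters. Consequently, $d+1$ dendrograms approximate the proximity at all tolerances.
- The number $d+1$ cannot be lowered, whereas the greedy algorithm may need arbitrarily many runs already for $d=2$.
- For instances in finitely many affine subspaces of dimension $k$, the number drops to $k+1$. This covers discrete features and oblique trees with finitely many split directions.
- Finite Nagata dimension characterizes the metrics that forests on a fixed number of features can represent.

Section 2 fixes the setting. Section 3 gives the construction and the main theorem. Section 4 treats optimality, low-dimensional data and the converse. Section 5 compares the result with LILI clustering, and Section 6 concludes.

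**Notation:** Instances are $x,y,z\in\mathbb R^d$, and $x_j$ is the $j$th feature. A box is a product of nonempty intervals. The cluster of a partition $\mathcal P$ containing $x$ is $\mathcal P(x)$. A cut, tree or partition *splits* a set if the set meets at least two of its parts.

## 2 Preliminaries

In this section, we express LILIs as balls and record three elementary facts.

A tree is a finite binary decision tree on $\mathbb R^d$. Each internal node carries a cut $(j,a)$, which sends $x$ left if $x_j\le a$ and right otherwise. A forest is a list $\Theta_K=(\theta_1,\dots,\theta_K)$ of trees, and $I(x,\theta_\ell)$ is the leaf box of $\theta_\ell$ containing $x$. We do not assume honesty, regularity or independence of the trees.

**Definition 1.** Let $\delta(S)$ be the number of trees that split $S\subseteq\mathbb R^d$. The *forest distance* is $\rho(x,y)=\delta(\{x,y\})$. The LILI of $x$ with tolerance $f\ge1$ is
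$$I(x,f)=\bigcup_{\substack{A\subseteq\{1,\dots,K\}\\ |A|>K-f}}\ \bigcap_{\ell\in A}I(x,\theta_\ell)=\{y:\rho(x,y)<f\}.$$

The function $\rho$ is an integer-valued pseudometric. Distances to sets, diameters and Lipschitz constants refer to $\rho$ unless stated otherwise. Every $I(x,f)$ has diameter less than $2f$.

- *Hull:* A set and the smallest box containing it have the same value of $\delta$, because leaves are boxes.
- *Subadditivity:* $\delta(\{x,y^1,\dots,y^p\})\le\sum_i\rho(x,y^i)$, because a tree that splits this set separates some $y^i$ from $x$.
- *Helly property:* If a box meets each of finitely many axis-parallel half-spaces with nonempty intersection, it meets their intersection. This holds feature by feature, since finitely many pairwise intersecting intervals have a common point.

The *Nagata dimension* of a metric space is the least $\nu$ for which there is a constant $c$ with the following property. For every $r>0$, the space can be partitioned into clusters of diameter at most $cr$ so that every set of diameter at most $r$ meets at most $\nu+1$ clusters (Lang and Schlichenmaier, 2005). A single forest distinguishes only finitely many points, so our concern is that $c$ be the same for all forests.

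## 3 LILI Covers

In this section, we define the covers that we seek, construct the median tree, and derive the partitions from it. All proofs are in Appendix A.

**Definition 2.** An $(m,r,\Delta)$-*cover* of $\mathcal X\subseteq\mathbb R^d$ is a list of $m$ partitions of $\mathcal X$ such that every cluster has diameter at most $\Delta$, and every subset of $\mathcal X$ of diameter at most $r$ lies in a cluster of at least one partition.

When $r=2f$, such a cover keeps every LILI whole somewhere.

Suppose that a tree splits a box $B$. Follow $B$ down from the root until a cut splits it, and call this the tree's *first cut on $B$*. Any two points of $B$ on opposite sides of the first cut lie in different leaves.

**Definition 3.** Given $t>0$, put $R=\lfloor4dt\rfloor+1$. The *median tree* is grown from the root box $\mathbb R^d$ as follows. A node $v$ with box $B_v$ is a leaf if $\delta(B_v)<2dR$. Otherwise, some feature $j_v$ carries the first cuts on $B_v$ of at least $2R$ trees. List their thresholds with multiplicity. Choose an entry $a_v$ such that at least $R$ entries are $\le a_v$ and at least $R$ are $\ge a_v$, and cut $B_v$ at $(j_v,a_v)$.

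Both children are nonempty and no cut recurs along a path, so the median tree is finite. For an internal node $v$, write $H_v^-=\{y:y_{j_v}\le a_v\}$, and let $H_v^+$ be its complement. For any node $v$, let $\mathcal H_v$ be the set of half-spaces chosen on the path from the root to $v$, so that $B_v=\bigcap\mathcal H_v$. We measure how far $x$ is from the cut of an internal node by
$$g_v(x)=\max\bigl\{\rho(x,H):H\in\mathcal H_v\cup\{H_v^-,H_v^+\}\bigr\}.$$

**Lemma 4.** For every $x$, at most $2^d-1$ internal nodes satisfy $g_v(x)\le2t$.

This is the purpose of the medians. A LILI can meet arbitrarily many leaves of a tree in the forest, but it is close to only a bounded number of cuts of the median tree.

We next rank the nearby cuts in a way that varies slowly with $x$. Let $\prec$ order all internal nodes by increasing $a_v$, with ties broken arbitrarily. Put
$$\kappa_v(x)=\min\{1,\max\{0,\,2-g_v(x)/t\}\},\qquad \sigma_v(x)=\sum_{u\prec v}\kappa_u(x).$$

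**Lemma 5.** The ranks $\sigma_v$ have the following properties.

1. $0\le\sigma_v\le2^d-1$.
2. $\sigma_v$ is $(2^{d+1}/t)$-Lipschitz.
3. If $v\prec w$ and $g_v(x)\le t$, then $\sigma_w(x)\ge\sigma_v(x)+1$.

In Euclidean space one uses $d+1$ shifted grids, arranged so that in each direction at most one grid splits a given small set (Chan, 1998). We borrow this counting argument. Forest distance provides no global coordinate along which to shift, so we displace each cut by an amount that depends on its local rank. For $i\in\{0,\dots,m-1\}$ define
$$h_v(x)=\rho(x,H_v^-)-\rho(x,H_v^+),\qquad F_{v,i}(x)=h_v(x)-3r\bigl(i+m\sigma_v(x)\bigr).\tag{1}$$

**Algorithm 1: LILI covering**

*Input:* a forest $\Theta_K$, an integer $m\ge1$, and a scale $r\ge1$.
*Output:* partitions $\mathcal P_0,\dots,\mathcal P_{m-1}$ of $\mathbb R^d$.

1. Set $D=3\cdot2^dmr$ and grow the median tree with $t=2D$.
2. For each $i$, route $x$ from the root of the median tree. At node $v$, go left if $F_{v,i}(x)\le0$ and right otherwise.
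3. Put two instances in the same cluster of $\mathcal P_i$ if routing $i$ takes them to the same leaf.

**Theorem 6.** For every forest on $\mathbb R^d$, the output of Algorithm 1 satisfies the following.

1. Every cluster has diameter less than $57d^2\,2^dmr$.
2. Every set of diameter at most $r$ is split by at most $d$ of the $m$ partitions.

Write $C_d=57d^2(d+1)2^d$. Taking $m=d+1$ gives a $(d+1,r,C_dr)$-cover. With $r=2f$, every $x$ therefore has an index $i$ such that
$$I(x,f)\subseteq\mathcal P_i(x)\subseteq I(x,2C_df).\tag{2}$$
For fixed $d$ and $f=\sqrt K$, the larger tolerance is still $o(K/\ln K)$, within the range that Dong et al. permit.

The theorem also bears on their practice of abandoning clusters that contain only one treatment group. If the LILI of an instance contains an oppositely treated instance, then its cluster contains both groups in at least $m-d$ partitions. With $m=d+1$, every such instance is retained somewhere. With $m=10d$, some single partition retains at least 90% of them.

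Standard arguments turn a cover into one partition or into hierarchies (Lang and Schlichenmaier, 2005; Chen et al., 2026). Here they give the following.

**Corollary 7.** For every forest on $\mathbb R^d$:

1. For every $r>0$ there is a partition into clusters of diameter at most $2C_dr$ such that every set of diameter at most $r$ meets at most $d+1$ clusters.
2. There are $d+1$ dendrograms whose merge heights $u_0,\dots,u_d$ satisfy, for all $x,y$,
$$\rho(x,y)\le\min_iu_i(x,y)\le(3C_d+2)^2\rho(x,y).$$

Thus forest distances have Nagata dimension at most $d$, uniformly over all forests.

## 4 Theoretical Analysis

This section first shows that $d+1$ is optimal. We then replace $d$ by the dimension of the data, and finally prove a converse.

**Theorem 8.** Suppose that no cut $(j,a)$ occurs in more than $\omega$ trees, and that every feature is used at the root of more than $\Delta\ge0$ trees. Let $f>d\omega$. Then every partition of $\mathbb R^d$ into clusters of diameter at most $\Delta$ divides some $I(x,f)$ among at least $d+1$ clusters. Moreover, for any $d$ such partitions, some $I(x,f)$ is split by all of them.

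The root condition follows from the *random-split* rule of causal forests, under which each feature is selected with probability at least $\pi/d$ for a fixed $\pi\in(0,1)$. If the trees are independent given the data, Chernoff's bound shows that each feature is at the root of at least $\pi K/(2d)$ trees with probability at least $1-de^{-\pi K/(8d)}$. On this event, take $f=\sqrt K$ and suppose $\omega<\sqrt K/d$. The least number of partitions that keep every LILI whole is then exactly $d+1$ throughout the range
$$2C_d\sqrt K\le\Delta<\frac{\pi K}{2d}.$$

The lower bound uses the whole feature space. When the instances occupy less of it, fewer partitions are needed.

**Theorem 9.** Let $\mathcal X\subseteq\mathbb R^d$ be a union of $L$ affine subspaces of dimension at most $k$. There is a constant $C$, depending only on $d$ and $L$, such that for every forest and every $r\ge1$ the set $\mathcal X$ has a $(k+1,r,Cr)$-cover.

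For example, if $k$ features are continuous and the rest are binary, then $k+1$ partitions suffice. Likewise, an oblique forest on $\mathbb R^k$ whose split directions come from a list of $d$ vectors is an ordinary forest on a linear image of $\mathbb R^k$ in $\mathbb R^d$. It needs only $k+1$ partitions, and the length of the list affects only the constant.

It remains to ask whether forests obey any other geometric restriction. Up to a power and a bounded distortion, they do not. Call a metric space $(\mathcal M,\mu)$ *representable with $d$ features* if there are $p\in(0,1]$ and $\Lambda\ge1$ with the following property. For every finite $A\subseteq\mathcal M$ there are a forest on $\mathbb R^d$, a map $\phi:A\to\mathbb R^d$ and a scale $\lambda>0$ such that
$$\mu(x,y)^p\le\lambda\,\rho(\phi(x),\phi(y))\le\Lambda\,\mu(x,y)^p\qquad(x,y\in A).$$

**Theorem 10.** A metric space is representable with finitely many features if and only if its Nagata dimension $\nu$ is finite. In that case the least number of features lies between $\nu$ and $2\nu+2$.

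Necessity comes from **Corollary 7**. Sufficiency rests on Theorem 1.3 of Lang and Schlichenmaier (2005): if the Nagata dimension of $(\mathcal M,\mu)$ is at most $\nu$, then for all sufficiently small $p$ the space $(\mathcal M,\mu^p)$ has a bi-Lipschitz embedding into a product of $\nu+1$ metric trees.

## 5 Comparison with LILI Clustering

In this section, we compare the two algorithms on an explicit example. LILI clustering visits the instances in some order. Each instance still present takes all remaining instances of its LILI as a cluster. This is the pivot rule of Ailon et al. (2008). One might hope to obtain a cover by running it a few times with different orders and larger tolerances.

**Proposition 11.** For all integers $K,N\ge2$, there are a forest of $K$ trees on two features and a dataset made of disjoint pairs with the following properties. The members of each pair are separated by exactly one tree. For every tolerance $1<f\le K$ and every visiting order, LILI clustering keeps exactly a fraction $1/N$ of the pairs together.

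At least $N$ runs are therefore needed before every pair has been together once, and $N$ is arbitrary. On the same forest, **Theorem 6** achieves this with three partitions whose cluster diameters are bounded independently of $K$ and $N$.

## 6 Conclusion

LILIs need not form a clustering, but they always fit into $d+1$ clusterings of comparable tolerance, and this number is optimal. The bound holds because forest distances have Nagata dimension at most the number of features, however large the forest is.

Several limitations remain. The factor $C_d$ is exponential in $d$, and the constant in **Theorem 9** is much larger, so the results are structural and are not a practical recommendation for high-dimensional data. We do not know whether a polynomial factor is possible. Our clusters need not be boxes, and we do not know whether boundedly many ordinary decision trees can replace them. Oblique forests with unrestricted directions are also left open.

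## Appendix A

This appendix proves the results of Sections 3 to 5.

**Proof of Lemma 4.** For each half-space $H=H_u^\pm$ of the median tree with $\rho(x,H)\le2t$, choose a witness in $H$ within distance $2t$ of $x$. Let $E$ be the smallest box containing $x$ and all witnesses. It is already spanned by $x$ and at most $2d$ witnesses, namely those extreme in some feature. By the hull and subadditivity properties,
$$\delta(E)\le4dt<R.$$

Call an internal node *active* if $E$ meets the boxes of both its children. If $g_v(x)\le2t$, then $E$ meets every half-space defining either child of $v$. By the Helly property, $v$ is active.

We claim that an active node $v$ has no active proper ancestor $u$ with $j_u=j_v=j$. Suppose first that $B_v\subseteq H_u^+$, and choose $z\in E\cap B_v$ with $z_j>a_v$. At least $R$ trees have a first cut $(j,a)$ on $B_v$ with $a\le a_v$. For each such cut, the $j$th side of $B_v$ contains a number $b\le a$, and
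$$a_u<b\le a\le a_v<z_j.$$
Since $u$ is active, the $j$th side of $E$ contains a number $\le a_u$. It therefore contains $b$. Replacing $z_j$ by $b$ gives a second point of $E\cap B_v$ on the other side of the first cut. All these trees thus split $E$, contradicting $\delta(E)<R$.

If $B_v\subseteq H_u^-$, choose instead $z_j\le a_v$, and use the first cuts with $a\ge a_v$ and numbers $b>a$. Then $z_j\le a<b\le a_u$, while the $j$th side of $E$ contains a number $>a_u$. The same contradiction follows.

The nodes whose boxes meet $E$ form a rooted subtree, and its branching nodes are exactly the active nodes. By the claim, each path from the root contains at most $d$ of them. Hence there are at most $2^d-1$ in total. ∎

**Proof of Lemma 5.** By Lemma 4, at most $2^d-1$ of the numbers $\kappa_u(x)\in[0,1]$ are nonzero, which gives part 1. Each $g_u$ is 1-Lipschitz, so each $\kappa_u$ is $(1/t)$-Lipschitz. Fewer than $2^{d+1}$ of them are nonzero at $x$ or at $y$, which gives part 2. In part 3, $\sigma_w(x)-\sigma_v(x)\ge\kappa_v(x)=1$. ∎

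**Proof of Theorem 6.** By Lemma 5, the term subtracted from $h_v$ in (1) lies in $[0,D]$. If routing $i$ sends $x$ right at $v$, then $h_v(x)>0$, so $x\in H_v^+$. If it sends $x$ left, then either $x\in H_v^-$ or $\rho(x,H_v^-)=h_v(x)\le D$. Consequently,
$$x\text{ reaches node }w\quad\Longrightarrow\quad\rho(x,H)\le D\ \text{ for all }H\in\mathcal H_w,\tag{3}$$
and only left half-spaces in $\mathcal H_w$ can fail to contain $x$.

*Part 1.* Let $x$ reach the leaf $w$. For each feature on which $x$ violates a half-space of $\mathcal H_w$, take the violated half-space with the smallest threshold. By (3), it contains a point within distance $D$ of $x$. Let $E$ be the box spanned by $x$ and these at most $d$ points. Then $\delta(E)\le dD$, and $E$ meets every member of $\mathcal H_w$. By the Helly property it meets $B_w$, so $\rho(x,B_w)\le dD$.

The cluster of $w$ therefore has diameter at most
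$$2dD+\delta(B_w)<2dD+2d(8dD+1)\le19d^2D=57d^2\,2^dmr,$$
where we used $D\ge6$.

*Part 2.* The function $h_v$ is 2-Lipschitz. By Lemma 5, the subtracted term in (1) has Lipschitz constant at most $3rm\,2^{d+1}/t=1$. Thus every $F_{v,i}$ is 3-Lipschitz.

Let $S$ have diameter at most $r$. If $\mathcal P_i$ splits $S$, let $v_i$ be the last node that all points of $S$ reach under routing $i$. At $v_i$, some points of $S$ go left and others go right. It suffices to show that the features $j_{v_i}$ are distinct.

Suppose that $v=v_i$ and $w=v_{i'}$ have the same feature, with $i\ne i'$. After exchanging the indices if necessary, either $v\prec w$, or $v=w$ and $i<i'$. Choose $y,z\in S$ with
$$F_{v,i}(y)\le0<F_{w,i'}(z).$$

Under routing $i$, each child of $v$ is reached by some point of $S$. Applying (3) to these points gives $g_v(z)\le D+r\le t$. If $v\prec w$, Lemma 5 now yields
$$\bigl(i'+m\sigma_w(z)\bigr)-\bigl(i+m\sigma_v(z)\bigr)\ge m+i'-i\ge1.$$
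If $v=w$, the left side equals $i'-i$, which is again at least 1.

In both cases $a_v\le a_w$, and the two nodes use the same feature, so $h_v\ge h_w$. Hence
$$F_{v,i}(z)\ge F_{w,i'}(z)+3r>3r.$$
But the Lipschitz bound gives $F_{v,i}(z)\le F_{v,i}(y)+3r\le3r$, a contradiction. ∎

**Proof of Corollary 7.** *Part 1.* For $r<1$, use the classes of the relation $\rho=0$. For $r\ge1$, take a $(d+1,2r,2C_dr)$-cover. For each $x$, choose $i(x)$ such that $\mathcal P_{i(x)}$ does not split the closed ball of radius $r$ about $x$. Group the points by the label $(i(x),\mathcal P_{i(x)}(x))$. Two points within distance $r$ that have the same index also have the same label. A set of diameter at most $r$ therefore carries at most $d+1$ labels.

*Part 2.* Put $\beta=3C_d+2$. For each $i$ we build successively coarser partitions $\mathcal Q_i^\ell$ whose blocks have diameter at most $\beta^\ell$. Let $\mathcal Q_i^0$ consist of the classes of $\rho=0$.

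For $\ell\ge1$, put $r=\beta^{\ell-1}$ and run Algorithm 1 with $m=d+1$ at scale $3r$. Choose a representative in each block of $\mathcal Q_i^{\ell-1}$, and merge blocks whose representatives share a cluster of $\mathcal P_i$. The new blocks have diameter at most $3C_dr+2r=\beta^\ell$. For large $\ell$ the median tree is a single leaf, so all blocks eventually merge.

Set $u_i(x,y)=0$ if $\rho(x,y)=0$. Otherwise set $u_i(x,y)=\beta^\ell$ for the first $\ell$ at which $x$ and $y$ share a block of $\mathcal Q_i^\ell$. Then $u_i\ge\rho$.

Given $\rho(x,y)\ge1$, take the least $\ell\ge1$ with $r=\beta^{\ell-1}\ge\rho(x,y)$. The representatives of $x$ and $y$ in all the partitions $\mathcal Q_i^{\ell-1}$ form a set of diameter at most $3r$. Some $\mathcal P_i$ does not split this set, and for that index $u_i(x,y)\le\beta^\ell\le\beta^2\rho(x,y)$. ∎

**Proof of Theorem 8.** We use Lebesgue's covering theorem (Hurewicz and Wallman, 1941), the standard tool for such lower bounds. It states that if finitely many closed sets cover a $d$-dimensional cube and none meets two opposite faces, then some point lies in at least $d+1$ of them.

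The thresholds on feature $j$ divide the line into $N_j$ intervals. Choosing one number in each interval identifies the grid $\prod_j\{1,\dots,N_j\}$ with a subset of $\mathbb R^d$. Call two grid points adjacent if their indices differ by at most one in every coordinate. Adjacent points are separated by at most $d$ distinct cuts, so their distance is at most $d\omega<f$. Points whose $j$th indices are $1$ and $N_j$ are separated by every tree with root feature $j$, so their distance exceeds $\Delta$.

Given a partition with diameters at most $\Delta$, replace each cluster by the union of the closed unit cubes centered at the index vectors of its grid points. These unions cover a box, and none meets two opposite faces. Lebesgue's theorem gives $d+1$ pairwise adjacent grid points in distinct clusters. They all lie in the LILI of any one of them, which proves the first assertion.

Now suppose that $d$ partitions keep every LILI whole. Label each $x$ by a pair $(i,\mathcal P_i(x))$ with $I(x,f)\subseteq\mathcal P_i(x)$. The label classes have diameter at most $\Delta$, so there are $d+1$ pairwise adjacent points with distinct labels. Two of them have the same index $i$. Since each lies in the LILI of the other, they have the same label, a contradiction. ∎

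**Proof of Theorem 9.** An *$s$-chain* is a finite sequence whose consecutive distances are at most $s$. Call a set *$(k,c)$-colorable at scale $s$* if it has a coloring with $k+1$ colors in which every monochromatic $s$-chain has diameter at most $cs$.

*Step 1: unions.* This is the usual finite union argument (Lang and Schlichenmaier, 2005, Proposition 2.7). Let $A$ be $(k,c)$-colorable at scale $s$, and let $A'$ be $(k,c')$-colorable at scale $(c+2)s$. Use the first coloring on $A$ and the second on $A'\setminus A$.

In a monochromatic $s$-chain, each run inside $A$ has diameter at most $cs$. The points outside $A$ thus form a $(c+2)s$-chain. If there are any, every point of the original chain is within $(c+1)s$ of one of them. Hence $A\cup A'$ is $(k,(c+2)(c'+2))$-colorable at scale $s$.

By iteration, there is $M(c,q)\ge1$ with the following property. If each of $q$ sets is $(k,c)$-colorable at all scales in $[s,M(c,q)s]$, then their union is $(k,M(c,q))$-colorable at scale $s$.

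*Step 2: one subspace.* We show by induction on $k$ that every affine subspace $V$ of dimension at most $k$ is $(k,c_k)$-colorable at all scales $s\ge1$, where $c_k$ depends only on $k$ and $d$. For $k=0$, take $c_0=1$.

For $k\ge1$, put $c=3c_{k-1}+2$ and $M=M(c,2^{d+1})$. Grow the median tree with $t=2^{d+2}Ms$. Let $Z$ consist of the points $x\in V$ that are within distance $s$ of some $y\in V$ in another leaf box.

For $x\in Z$, fix such a $y$, and let $v=v(x)$ be the node at which $x$ and $y$ part. Then $g_v(x)\le s\le t$. The segment from $x$ to $y$ meets
$$W_v=\{z\in V:z_{j_v}=a_v\}$$
in a point $\psi(x)$. By the hull property, $\rho(x,\psi(x))\le s$. Feature $j_v$ is not constant on $V$, so $W_v$ is an affine subspace of dimension at most $k-1$.

Divide $Z$ into at most $2^{d+1}$ classes according to $\lfloor2\sigma_{v(x)}(x)\rfloor$. If $x,x'\in Z$ satisfy $\rho(x,x')\le Ms$ and $v(x)\prec v(x')$, then Lemma 5 gives
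$$\sigma_{v(x')}(x')\ge\sigma_{v(x')}(x)-\tfrac12\ge\sigma_{v(x)}(x)+\tfrac12.$$
Such points lie in different classes. Thus, for $s\le s'\le Ms$, the node $v(x)$ is constant along every $s'$-chain within one class.

By induction, each $W_v$ has a suitable coloring with $k$ colors at scale $3s'$. Give $x$ the color of $\psi(x)$ in $W_{v(x)}$. A monochromatic $s'$-chain within a class maps to a monochromatic $3s'$-chain in a single $W_v$. Its diameter is therefore at most $3c_{k-1}s'+2s\le cs'$. By Step 1, $Z$ is $(k-1,M)$-colorable at scale $s$.

Give $V\setminus Z$ one new color. An $s$-chain of this color stays in one leaf box, so its diameter is less than $2dR\le10d^2t$. The induction is complete with $c_k=10d^2\,2^{d+2}M$.

*Step 3: partitions.* By Steps 1 and 2, $\mathcal X$ is $(k,c^*)$-colorable at scale $2r$, where $c^*$ depends only on $d$ and $L$. For each color, consider the classes of points joined by $2r$-chains of that color. Their closed $r$-neighborhoods in $\mathcal X$ are disjoint and have diameter at most $(2c^*+2)r$. Complete them to a partition with singletons. A set of diameter at most $r$ lies in the neighborhood of the class of any one of its points. These $k+1$ partitions form the required cover. ∎

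**Proof of Theorem 10.** Suppose that $\mathcal M$ is representable with $d$ features, and fix $s>0$. For a finite $A\subseteq\mathcal M$, apply part 1 of Corollary 7 with $r=\Lambda s^p/\lambda$, and pull the partition back by $\phi$. Its clusters have $\mu$-diameter at most $(2C_d\Lambda)^{1/p}s$. Among any $d+2$ points of $\mu$-diameter at most $s$, two share a cluster.

Each of these constraints, and each axiom of an equivalence relation, involves finitely many points. Compactness of $\{0,1\}^{\mathcal M\times\mathcal M}$ therefore gives such a partition of all of $\mathcal M$. Hence $\nu\le d$.

Conversely, let $\nu<\infty$. By the quoted theorem, embed $(\mathcal M,\mu^p)$ in a product of $\nu+1$ metric trees with the sum metric $\mu'$. Fix a finite $A\subseteq\mathcal M$ and consider its image in one factor. Choose a root. Write $|x|$ for the depth of $x$, and $x\wedge y$ for the last common point of the paths from the root to $x$ and $y$. Give $x$ two features: its depth, and its position in a depth-first order of the finite subtree spanned by the root and the image.

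For $a\ge0$, define a decision tree $\theta_a$ that first cuts the depth at $a$ and makes the left child a leaf. Among the points deeper than $a$, the relation $|x\wedge y|>a$ is an equivalence relation whose classes occupy disjoint intervals of the depth-first order. The right subtree separates these classes by cuts on the second feature. Thus $\theta_a$ separates $x$ from $y$ exactly when
$$|x\wedge y|\le a<\max\{|x|,|y|\}.$$
The length of this interval lies between half the tree distance and the tree distance.

Include $\theta_a$ for $a=0,\epsilon,2\epsilon,\dots$ up to the largest depth. Do the same for each factor on its own pair of features, and pool the trees. For the resulting forest on $2\nu+2$ features,
$$\tfrac12\mu'-(\nu+1)\epsilon\le\epsilon\rho\le\mu'+(\nu+1)\epsilon$$
on pairs from $A$. Since $A$ is finite, a small enough $\epsilon$ gives $\mu'/3\le\epsilon\rho\le2\mu'$. The resulting distortion bound does not depend on $A$. ∎

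**Proof of Proposition 11.** Take the instances $(e,b)$ with $e\in\{0,1\}$ and $b\in\{0,\dots,N^{K-1}-1\}$, and pair $(0,b)$ with $(1,b)$. One tree separates the two values of $e$. For each $\ell=0,\dots,K-2$, one tree cuts the second feature into consecutive blocks of length $N^\ell$. Then
$$\rho\bigl((e,b),(e',b')\bigr)=|e-e'|+\min\{\ell\ge0:\lfloor b/N^\ell\rfloor=\lfloor b'/N^\ell\rfloor\}.$$

Put $q=\lceil f\rceil-1\in\{1,\dots,K-1\}$, so that $\rho<f$ means $\rho\le q$. The algorithm acts separately on each set $\{0,1\}\times J$, where $J$ is a block of length $N^q$.

Let $(e,b)$ be the first instance visited in such a set. Its cluster contains $(e,b')$ for every $b'\in J$. It contains $(1-e,b')$ exactly when $b'$ is in the same block of length $N^{q-1}$ as $b$. Therefore $N^{q-1}$ of the $N^q$ pairs stay together, and all the others are separated. ∎
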